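# Fourier Attention in Almost Linear Time at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** FourierFormer replaces the softmax kernel of a transformer by a product of powers of the sinc function. Its cost is quadratic in the sequence length $N$, and its authors asked for a linear version. We show that the model need not be changed. For head dimension $D=o(\log N)$, Fourier attention can be computed deterministically to inverse-polynomial error in time and memory $N^{1+o(1)}$, even token by token. For $D=c\log N$ with any constant $c\ge3$, randomized time $N^{2-\Omega(1/(c\log^4c))}$ suffices. Queries, keys and bandwidths are arbitrary and enter the running time only through their bit length. Under the Orthogonal Vectors Hypothesis, time $N^{2-o(1)}$ is necessary once $D=\omega(\log N)$. Softmax attention is known to need that much time in every superconstant dimension, so the two mechanisms are separated by an almost linear factor. The same algorithms handle the Laplace kernel. They also give exact $\ell_1$ nearest neighbors with large coordinates in truly subquadratic time in dimension $O(\log N)$.

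## 1 Introduction

Self-attention compares each of $N$ queries with each of $N$ keys. For softmax attention, this quadratic cost can be avoided when the entries are small [2] or the head dimension is fixed [17, 18]. Without either restriction it is conditionally unavoidable. Linear attention [20] escapes it through a state of fixed size, which limits how many tokens can be told apart [26].

Nguyen, Pham, Nguyen, Nguyen, Osher and Ho [25] derived a different attention from the Fourier integral theorem. They reported that it is more accurate than softmax on WikiText-103 and ImageNet. They named its quadratic time and memory as a limitation and left a linear version open. We show that its worst-case complexity is in fact much lower than that of softmax.

### 1.1 Fourier Attention

Fix an even integer $p\ge2$ and put $\kappa(z)=(\sin z/z)^p$, with $\kappa(0)=1$. The main experiments in [25] use $p=4$. Given queries $q_i\in\mathbb R^D$, keys $k_j\in\mathbb R^D$, values $v_j\in[-1,1]$ and inverse bandwidths $R_1,\dots,R_D$, Fourier attention outputs

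$$
h_i=\frac{\sum_{j=1}^N K_{ij}v_j}{\sum_{j=1}^N K_{ij}},\qquad K_{ij}=\prod_{d=1}^D\kappa\big(R_d(q_{id}-k_{jd})\big).\tag{1}
$$

In the causal version, both sums run over $j\le i$. Vector values are treated one coordinate at a time.

**The computational problem:** All inputs are *$b$-bit numbers*, meaning multiples of $2^{-b}$ of absolute value at most $2^b$. Since $\pi$ is irrational, $K_{ij}>0$. The task is to output every $h_i$ to additive error $\varepsilon\in(0,1/2)$. Running times include the cost of finite-precision arithmetic.

**The difficulty:** The inputs may occupy an exponentially large region, so sampling the frequency domain is too expensive. The kernel also vanishes on infinitely many hyperplanes, so the denominator in (1) may be tiny even when all keys are near the query. We need error relative to that denominator.

### 1.2 Contribution

We prove three results.

1. Fourier attention takes time $N^{1+o(1)}$ whenever $D=o(\log N)$, and time $N\operatorname{polylog}N$ for fixed $D$. This includes autoregressive decoding.
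2. It takes truly subquadratic time whenever $D=O(\log N)$. This is the main technical result.
3. Under the Orthogonal Vectors Hypothesis (OVH), the first range cannot be extended to all $D=O(\log N)$, and the second cannot be extended to any $D=\omega(\log N)$.

The table compares the two mechanisms at error $N^{-O(1)}$, omitting factors $\operatorname{poly}(b)$. Lower bounds assume OVH.

| Head dimension | Softmax, any temperature (see [18]) | Fourier, any bandwidth (this paper) |
|---|---|---|
| fixed $D\ge4$ | $N^{2-2/(\lfloor D/2\rfloor+1)}\operatorname{polylog}N$ | $N\operatorname{polylog}N$ |
| $\omega(1)$ and $o(\log N)$ | needs $N^{2-o(1)}$ | $N^{1+o(1)}$ |
| $c\log N$ | needs $N^{2-o(1)}$ | $N^{2-\Omega(1/(c\log^4c))}$ |
| $\omega(\log N)$ | needs $N^{2-o(1)}$ | needs $N^{2-o(1)}$ |

**Organization** Section 2 identifies the structure behind both algorithms. Section 3 states the theorems, and Section 4 discusses earlier work. Further consequences and all proofs are in the supplement.

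**Notation** Logarithms are natural unless a base is shown. Functions and products of matrices are entrywise, except where we speak of matrix multiplication. A *cell* is a set $I\times J$ of index pairs, and its *area* is $|I||J|$. A matrix of "rank $r$" is given explicitly as a sum of at most $r$ outer products. The notation $\tilde O$ hides factors $\operatorname{poly}(b,\log N)$. Constants may depend on $p$.

## 2 A Power-Product Interpretation of Fourier Attention

The zeros of the sinc function become simple after a change of variable:

$$
\kappa(x-y)=|\cos x|^p\,|\cos y|^p\;|\tan x-\tan y|^{p}\;|x-y|^{-p}.\tag{2}
$$

Each coordinate thus contributes two powers of differences, taken on two different lines. This suggests the following class.

**Definition 1 (Power-product matrix).** A matrix $\ell$ is *elementary* if

$$
\ell(i,j)=\alpha_i^{\sigma}+\beta_j^{\sigma}+p'\log|x_i-y_j|,\qquad \sigma=\operatorname{sign}(x_i-y_j),
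$$

where $|p'|\le p$ and $x_i\ne y_j$ for all $i,j$. A *power-product matrix with $D$ factors* is $M=\exp(\ell_1+\dots+\ell_D)$, where each $\ell_d$ is elementary with its own $b$-bit parameters $x,y,\alpha^\pm,\beta^\pm,p'$. It has at most $N$ rows and columns. The *row-sum problem* is to compute every $\log\sum_jM_{ij}$ to additive error $\varepsilon$.

The class is closed under transposition and, up to rounding, under positive scaling of rows and columns.

**Lemma 1.** *For the matrix $K$ in (1), there is a power-product matrix $M$ with $2D$ factors and $O(b+\log(D/\varepsilon))$-bit parameters such that $|\log K_{ij}-\log M_{ij}|\le\varepsilon$ for all $i,j$. Given $R$, the parameters of each row or column can be computed in polynomial time from its query or key alone.*

Proof: see Appendix B.1. We have

$$
h_i+2=\frac{\sum_jK_{ij}(v_j+2)}{\sum_jK_{ij}}\in[1,3].
$$

Fourier attention with error $\varepsilon$ therefore reduces to two row-sum problems with error $\Omega(\varepsilon)$.

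## 3 Fast Fourier Attention via Power-Product Matrices

### 3.1 Almost Linear Time Below Logarithmic Dimension

**Theorem 1.** *The row-sum problem and Fourier attention can be solved deterministically in time and memory*

$$
N\left(2+\frac{\log(N/\varepsilon)}{D}\right)^{O(D)}\operatorname{poly}(b).
$$

*The same total bound holds for causal attention when each output is required before the next token arrives.*

The proof is in Appendix B.2. For fixed $D$, the bound is $N\operatorname{poly}(b,\log(N/\varepsilon))$. For $D=o(\log N)$, $\varepsilon=N^{-O(1)}$ and $b=N^{o(1)}$, it is $N^{1+o(1)}$.

**Remark 1 (Linear memory is necessary).** Take $D=1$, $R_1=1$ and $q_j=k_j=jN$. The off-diagonal entries in each row of $K$ sum to at most $1/N$, so the outputs reveal all values $v_j\in\{0,1\}$. Any deterministic summary of the keys and values that answers these queries needs $N$ bits.

### 3.2 Truly Subquadratic Time in Logarithmic Dimension

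The bound of Theorem 1 exceeds $N^2$ when $D$ is a large multiple of $\log N$. A different algorithm covers that range.

**Theorem 2.** *For every $C\ge1$ there is $\gamma_0=\gamma_0(p,C)>0$ with the following property. For every constant $c\ge3$ and $D\le c\log N$, the row-sum problem and Fourier attention, causal or not, can be solved to error $N^{-C}$ in time*

$$
N^{2-\gamma_0/(c\log^4c)}\operatorname{poly}(b).
$$

*The algorithm is randomized and succeeds on every input with probability at least $1-1/N$.*

The proof is in Appendix B.3 and rests on two ideas.

First, a decomposition by quantiles isolates the singularities of $\log M$. On the remaining parts, $\log M$ is a small perturbation of a matrix $G$. This $G$ is a sum of $D$ matrices that are piecewise of the form $\alpha(i)+\beta(j)$.

Second, the entries of $G$ can be huge, so we do not approximate $e^G$ by a polynomial. We recover its row sums by Fourier inversion from the matrices $e^{\mathrm i\xi G}$. There each $\xi\alpha(i)$ and $\xi\beta(j)$ can be reduced modulo $2\pi$, and its size no longer matters. The product $q_{id}k_{jd}$ in a softmax score admits no such separate reduction.

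### 3.3 Hardness Above Logarithmic Dimension

The Orthogonal Vectors problem asks whether two sets of $n$ vectors in $\{0,1\}^m$ contain an orthogonal pair, one from each set. OVH says that for every $\delta>0$ there is $c$ such that no randomized $O(n^{2-\delta})$-time algorithm solves it for $m=c\log n$. It follows from the randomized Strong Exponential Time Hypothesis [27].

**Theorem 3.** *Orthogonal Vectors with $n=N-1\ge3$ and $m=D-1$ reduces, in time $N\operatorname{poly}(D,\log N)$, to one instance of Fourier attention with error $1/3$. The instance has $R_d=1$, query and key entries in $[-4,4]$, values in $\{0,1\}$, and $b=O(D+\log N)$.*

The proof is in Appendix B.7. Under OVH, the saving in the exponent of Theorem 2 must therefore tend to zero as $c$ grows. Padding with zero coordinates shows that every $D=\omega(\log N)$ requires time $N^{2-o(1)}$. So the threshold for truly subquadratic time is the same for bounded entries at constant error as for arbitrary entries at inverse-polynomial error.

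## 4 Related Work

**Complexity of Softmax Attention:** Alman and Song [2] obtained almost linear time for small entries by polynomial approximation. Gupta et al. [17] treated arbitrary temperature. They gave time $\tilde O(N^{2-1/D})$ for fixed $D$, and hardness for $D=2^{\Theta(\log^*N)}$. Huang and Chen [18] improved the upper bound to the one in the table. Hardness in every constructible superconstant dimension is due to Saha, Xu and Ye; see [18, Sections 1.1 and 3.2].

**Fast Kernel Sums:** The fast sinc transform [15] evaluates sinc and squared-sinc sums in low dimension by nonuniform FFTs. Its error is absolute, and its cost grows with the product of bandwidth and data range. Relative-error algorithms for smooth radial kernels [6, 11] work in high dimension. They cost $\operatorname{poly}(1/\varepsilon)$ and exclude kernels with zeros. Langrené and Warin [21] compute Laplace kernel sums in quasi-linear time for fixed $D$, with exponential dependence on $D$. Rux, Hertrich and Neumayer [26] avoid that dependence by changing to additive kernels. We know of no earlier truly subquadratic algorithm for (1), or for high-precision Laplace sums on arbitrary inputs, in every dimension $c\log N$.

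**Origins of the Techniques:** Theorem 1 applies three classical tools to (2). They are range trees [7] with their binomial analysis [24, 9], multipole and local expansions [16], and the logarithmic method [8].

For Theorem 2, the closest work is on dominance in dimension $c\log N$ [19, 10]. In particular, Chan [10] combines geometric divide-and-conquer with the polynomial method. Grouping followed by rectangular matrix multiplication comes from [28, 1]. The probabilistic polynomials in Appendix B.6 are those of Alman and Williams [4], and we include a short proof. Lemma 3 is a standard summability argument, as in [12].

## 5 Concluding Remarks

Fourier attention was proposed for statistical reasons, but it also has a computational advantage over softmax. It can be computed in almost linear time at every bandwidth, in dimensions where softmax conditionally requires quadratic time. Under OVH, it is truly subquadratic precisely up to dimension $O(\log N)$.

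These results are asymptotic. The constants are large, and we claim no speedup at present model sizes. Theorem 2 needs the whole sequence in advance. Finding a token-by-token version of it remains open, as does the optimal exponent for a given $c$.

---

# Supplement

Appendix A derives two consequences of the main theorems. Appendix B contains the proofs deferred above.

## A Additional Theoretical Results

### A.1 The backward pass

**Corollary 1.** *Suppose $b=O(\log N)$, and let $\mathcal L=\sum_ig_ih_i$ with given $b$-bit $g_i\in[-1,1]$. All derivatives of $\mathcal L$ with respect to $q,k,v,R$ can be computed to error $N^{-C}$, for any fixed $C$. The time is $N^{1+o(1)}$ if $D=o(\log N)$, and truly subquadratic if $D=O(\log N)$.*

*Proof.* Write $Z_i=\sum_jK_{ij}$. Fix $d$, and let $\dot K_{ij}$ be the derivative of $K_{ij}$ with respect to $z_{ij}=R_d(q_{id}-k_{jd})$. Put $Y_{ij}=g_i(v_j-h_i)\dot K_{ij}/Z_i$. The derivatives with respect to $q_{id}$, $k_{jd}$, $R_d$ and $v_j$ are

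$$
R_d\sum_jY_{ij},\qquad -R_d\sum_iY_{ij},\qquad \sum_{i,j}(q_{id}-k_{jd})Y_{ij},\qquad \sum_i g_iK_{ij}/Z_i .
$$

Let $K^+$ be the Fourier kernel matrix obtained by increasing every $z_{ij}$ by a dyadic number $\eta$. By (3) below, for sufficiently small inverse-polynomial $\eta$,

$$
K^+\le2K,\qquad |\dot K-(K^+-K)/\eta|\le\eta N^{O(1)}K .
$$

It thus suffices to apply $K$, $K^+$ and their transposes to $O(1)$ vectors for each $d$. Splitting each vector by sign gives row-sum problems. Since $K_{ij}/Z_i\le1$, error $\varepsilon'$ in these problems, in $\log Z_i$ and in $h_i$ causes total error $(\eta+\varepsilon'/\eta)N^{O(1)}$. Choose $\eta$ and then $\varepsilon'$ to be small inverse polynomials. ∎

### A.2 The Laplace kernel and exact nearest neighbors

**Corollary 2.** *Theorems 1 and 2 hold for the kernel $\exp(-R\|q-k\|_1)$ with any $b$-bit $R>0$. Given $N$ queries and $N$ keys with $b$-bit integer coordinates in dimension $c\log N$, an exact $\ell_1$ nearest key to every query can be found in randomized time $N^{2-\Omega(1/(c\log^4c))}\operatorname{poly}(b)$.*

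*Proof.* The matrix $-R|q_{id}-k_{jd}|=-\sigma Rq_{id}+\sigma Rk_{jd}$ is elementary, with $p'=0$, $x_i=q_{id}+2^{-b-1}$ and $y_j=k_{jd}$.

For nearest neighbors, let $n_{ij}=N\|q_i-k_j\|_1+j-1$ and $\Lambda=\lceil4\log N\rceil$. Then $M=\exp(-\Lambda n)$ is a power-product matrix, and $-\Lambda^{-1}\log\sum_jM_{ij}$ is within $1/4$ of $\min_jn_{ij}$. Rounding recovers this integer, and with it the distance and the key. ∎

For coordinates in $\{0,\dots,U\}$, the bound of [4, Theorem 4.5] is $N^{2-1/O(Uc\log^2(Uc))}$. Corollary 2 removes $U$ from the exponent. For Boolean coordinates, [3] has a better dependence on $c$.

## B Proofs

### B.1 Proof of Lemma 1

Mahler [23] proved that $|\pi-r/s|>s^{-42}$ for all integers $r$ and $s\ge2$. Hence a $B$-bit number is at distance at least $2^{-O(B)}$ from every nonzero multiple of $\pi/2$.

Fix a coordinate and write $x=R_dq_{id}$ and $y=R_dk_{jd}$. These are $2b$-bit numbers. The function $(\log\kappa)'(z)=p(\cot z-1/z)$ has poles only at the nonzero multiples of $\pi$. So for an absolute constant $C_0$,

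$$
|(\log\kappa)'(z)|+|(\log\kappa)''(z)|\le2^{O(b)}\quad\text{if }|z-(x-y)|\le2^{-C_0b}.\tag{3}
$$

Replace every $x$ by $x+2^{-B}$, where $B>2b$ is a large multiple of $b+\lceil\log(D/\varepsilon)\rceil$. By (3), this changes $\log K_{ij}$ by at most $\varepsilon/2$.

Now $x\ne y$ for all pairs. The numbers $|\cos x|$, $|\cos y|$ and $|\sin(x-y)|$ are all at least $2^{-O(B)}$. Therefore the tangents are at most $2^{O(B)}$ in absolute value, and

$$
|\tan x-\tan y|\ge|\sin(x-y)|\ge2^{-O(B)}.
$$

The logarithm of (2) is a sum of two elementary matrices. Rounding their parameters to $O(B)$ bits, in all coordinates, changes $\log K_{ij}$ by at most another $\varepsilon/2$. ∎

### B.2 Proof of Theorem 1

We build a data structure on a set of columns whose size is a power of two. It returns the sum of any row over that set.

**One factor.** Sort the columns by $y_j$ and form the complete binary tree on this order. Call its nodes *blocks*. A prefix or suffix is a disjoint union of at most one block of each size. An interval needs at most two of each size.

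A *piece* consists of blocks $P'\subseteq P$, a sign, and a label "near" or "far". A row with parameter $x$ selects pieces as follows. Decompose the suffix $\{j:y_j>x\}$ into blocks. For each such block $P$, let $m=\min_Py_j$ and $t=m-x>0$. Split $P$ into four intervals, according to whether $y_j-m$ lies in

$$
[0,t/2],\qquad(t/2,t],\qquad(t,2t),\qquad[2t,\infty).
$$

Decompose each interval into blocks $P'$. Those from the first three intervals are near, and the others are far. With $m'=\min_{P'}y_j$, we have

$$
y-x=(m'-x)\Big(1+\frac{y-m'}{m'-x}\Big)\ \text{ (near)},\qquad y-x=(y-m)\Big(1+\frac{m-x}{y-m}\Big)\ \text{ (far)}.
$$

In each case the fraction lies in $[0,1/2]$. Treat the prefix $\{j:y_j<x\}$ symmetrically. The selected blocks $P'$ partition the columns. On each selected piece the sign is constant, and

$$
|x-y|=f(x)g(y)\big(1+u(x)w(y)\big),\qquad f,g>0,\quad |uw|\le1/2.\tag{4}
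$$

The four functions depend only on the piece. Far pieces on which $w$ is undefined are never selected, and we omit them. For given sizes $(|P|,|P'|)$, a column lies in at most $4$ pieces and a row selects at most $16$.

**All factors.** On the block $P'$ of each piece for factor $d$, build the structure for factor $d+1$. A *chain* is a resulting sequence of $D$ nested pieces. Its $2D$ block sizes are nonincreasing powers of two, so there are at most

$$
\Gamma=\binom{\lfloor\log_2N\rfloor+2D}{2D}
$$

size patterns. A column lies in at most $4^D\Gamma$ chains. A row selects at most $16^D\Gamma$ chains, found by binary searches, and their last blocks partition the columns.

**Expansion on a chain.** Let $p_d$ be the exponent of factor $d$. By (4), on a selected chain,

$$
M_{ij}=a_i\,a'_j\prod_{d=1}^D(1+u_dw_d)^{p_d}=a_i\,a'_j\sum_{n\in\mathbb N^D}c_n\,u(i)^nw(j)^n,\qquad c_n=\prod_d\binom{p_d}{n_d},
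$$

with $a_i,a'_j>0$. For $0\le s<1$ we have $\sum_n|c_n|s^{|n|}\le(1-s)^{-pD}$. Taking $s=3/4$ gives

$$
\sum_{|n|>r}|c_n|2^{-|n|}\le(2/3)^r4^{pD}.
$$

The product over $d$ is at least $2^{-pD}$. Truncation at total degree $r=O(D+\log(1/\varepsilon))$ therefore has relative error at most $\varepsilon/4$ in every entry.

For each chain, store the $\binom{D+r}{D}$ moments $\sum_ja'_jw(j)^n$ over its last block. A row sum is a linear combination of the moments of the selected chains. The work per row or column is

$$
16^D\,\Gamma\binom{D+r}{D}\operatorname{poly}(D,\log(N/\varepsilon))=\big(2+\log(N/\varepsilon)/D\big)^{O(D)}
$$

arithmetic operations and evaluations of elementary functions.

**Precision.** Differences of input parameters are computed exactly. The absolute values of all terms contributing to a row sum add up to at most $4^{pD}$ times that sum. Floating-point numbers with $\operatorname{poly}(b,D,\log(N/\varepsilon))$ bits in mantissa and exponent therefore suffice.

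**Arriving tokens.** Keep the columns seen so far in sets whose sizes are distinct powers of two. When two sets have equal size, merge them and rebuild. Each column takes part in $O(\log N)$ builds, and each row consults $O(\log N)$ structures. This also handles arbitrary $N$. The reduction of Section 2 works token by token, which completes the proof. ∎

### B.3 Proof of Theorem 2

It suffices to solve the row-sum problem. A causal mask is one more elementary matrix, with $x_i=i+\frac12$, $y_j=j$, a sufficiently negative $\alpha^-_i$, and all other parameters zero.

We may assume that $c$ is large in terms of $p$ and $C$, and that $N$ is large in terms of $c$. Constants in expressions such as $c^{O(1)}$ depend only on $p$ and $C$. Constant factors in running times may also depend on $c$. Set

$$
A=2C+10,\qquad \lambda=\frac1{200(A+1)},\qquad\tau=c^{-3},\qquad T=c^9.
$$

A matrix is *additive* on a cell if it has the form $\alpha(i)+\beta(j)$ there. It is *regular* on a cell if it has the form

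$$
\alpha(i)+\beta(j)+p'\log\big(1+u(i)w(j)\big),\qquad |p'|\le p,\quad|u|\le1,\quad|w|\le1/2.\tag{5}
$$

We use three lemmas, proved in Appendices B.4–B.6.

**Lemma 2.** *Let $\ell$ be elementary. In time $\tilde O(N)$, any cell can be partitioned into at most $T$ cells so that $\ell$ is regular on all but some exceptional ones. The exceptional cells cover at most a fraction $\tau$ of its area.*

**Lemma 3.** *Let $f_1,f_2,\dots$ be complex rank-one matrices with entries bounded by $\rho_1,\rho_2,\dots$. Suppose $\rho_t^\lambda\le1/2$ for all $t$, and $\sum_t\rho_t^\lambda\le(\log N)/400$. Then $\exp(\sum_tf_t)$ is entrywise within $N^{-A}$ of a matrix of rank $N^{0.01}$. This matrix can be built in time $\tilde O(N^{1.01})$ if only $\tilde O(1)$ of the $\rho_t$ are at least $N^{-A-1}$.*

**Lemma 4.** *Given $S=c^{O(1)}$, there is $\gamma=\Theta(1/(c\log^4c))$ with the following property. Let $G$ be a sum of $D$ real matrices, each additive on the cells of its own partition into at most $S$ cells. In time $\tilde O(N^{1.02})$ one can sample a matrix of rank $N^{0.02}$ that approximates $e^{\mathrm iG}$. Each fixed entry has error at most $N^{-A}$ with probability at least $1-N^{-4\gamma}$.*

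We also use rectangular matrix multiplication. Coppersmith [13] showed that an $n\times n^{0.17}$ matrix and an $n^{0.17}\times n$ matrix can be multiplied by a bilinear algorithm with $n^{2+o(1)}$ multiplications. Apply one sufficiently large instance recursively. For inner dimension $n^{0.1}$ and any fixed $\zeta>0$, this gives time $n^{2+\zeta}$ times a polynomial in the bit length.

**Step 1: Decomposition into regular parts.** We grow a tree. A node has a cell $X$, an index $d\le D+1$ and a *level* $l$. It represents the nonnegative matrix

$$
\mathbf 1_X\exp(\bar\ell_1+\dots+\bar\ell_{d-1}+\ell_d+\dots+\ell_D),
$$

where the matrices $\bar\ell$ were defined by its ancestors. The root has the full cell, $d=1$ and $l=0$.

To expand a node, apply Lemma 2 to $\ell_d$ on $X$. There are two kinds of children.

- One child *advances*. It has cell $X$, index $d+1$ and level $l$. Its matrix $\bar\ell_d$ equals $-\infty$ on the exceptional cells and $\ell_d$ elsewhere.
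- For each exceptional cell, one child *descends*. It has that cell, index $d$ and level $l+1$.

The matrices of the children sum to that of the parent. Stop at *finished* leaves, where $d=D+1$, and at *deep* leaves, where $l=r:=\lfloor\log N/(100\log T)\rfloor$. Then $M$ is the sum of the leaf matrices.

For given $d$ and $l$, there are at most $\binom{D+l}{l}$ orders of advances and descents. Each order yields at most $T^l$ nodes, of total area at most $\tau^lN^2$. For $0\le s\le1/2$,

$$
\sum_{l\ge0}\binom{D+l}{l}s^l=(1-s)^{-D-1}\le N^{4cs}.
$$

Taking $s=\tau$, $s=\sqrt\tau$ and $s=1/T$ gives

$$
\begin{aligned}
\text{area of finished leaves}&\le N^{2+4/c^2},\\
\text{area of deep leaves}&\le D\,\tau^{r/2}N^{2+4/\sqrt c}\le N^{1.999},\\
\text{number of nodes}&\le(D+1)\,T^{2r}N^{4c/T}\le N^{0.03}.
\end{aligned}\tag{6}
$$

The second line uses $\tau^{r/2}=T^{-r/6}\le T^{1/6}N^{-1/600}$. We evaluate the deep leaves entry by entry.

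Let $H_0=2^{O(b)}$ bound all $|\ell_d(i,j)|$. In the finished leaves, replace $-\infty$ by $-2DH_0-(C+2)\log N$. An entry that was zero becomes at most $N^{-C-2}M_{ij}$. Over all leaves, the relative change is below $N^{-C-1}$.

Constants are regular. So each finished leaf is now $e^L$ on a cell $I\times J$, where $L$ is a sum of $D$ matrices, each regular on the cells of a partition into at most $T$ cells. Steps 2–5 compute the row sums of one such leaf to relative error $O(N^{-C-2})$.

**Step 2: Separating a small perturbation.** In (5), round $u$ toward zero to a multiple $\tilde u$ of a number $\rho>0$. Let $L^0$ be the resulting sum, and put $L^1=L-L^0$.

Subdivide each cell according to the value of $\tilde u(i)$. On a subcell, $\log(1+\tilde uw(j))$ depends only on $j$. Thus every real multiple of $L^0$ has the form required in Lemma 4, with $S=3T/\rho$.

Each of the at most $DT$ original cells contributes to $L^1$ the series

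$$
p'\sum_{n\ge1}\frac{(-1)^{n+1}}{n}\big(u(i)^n-\tilde u(i)^n\big)w(j)^n .
$$

Extended by zero outside the cell, its $n$th term has rank one and entries at most $p\rho2^{-n}$. Choose $\rho=c^{-O(1)}$ so that

$$
cT(p\rho)^\lambda/(2^\lambda-1)\le1/400.
$$

Lemma 3 then gives a real matrix $E$ of rank $N^{0.01}$ within $N^{-A}$ of $e^{L^1}$. The same inequality gives $|L^1|\le(\log N)/400$. We now have $S=c^{O(1)}$, and we take $\gamma$ from Lemma 4.

**Step 3: Fourier inversion.** Let $F(t)=e^t/(1+e^{2t})=\frac12\operatorname{sech}t$. Its Fourier transform is $\frac\pi2\operatorname{sech}(\pi\xi/2)$. For $\Delta>0$, Poisson summation gives

$$
\sum_{n\in\mathbb Z}F(t+2\pi n/\Delta)=\frac\Delta4\sum_{m\in\mathbb Z}\operatorname{sech}(\pi m\Delta/2)\,e^{\mathrm im\Delta t}.\tag{7}
$$

Let $W=(A+1)\log N$ and $\Delta_0=N^{-2\gamma}$. Draw $\Delta$ uniformly from $[\Delta_0,2\Delta_0]$, and fix any real $t$.

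If $|t+2\pi n/\Delta|>W$ for every $n\ne0$, then the terms with $n\ne0$ sum to at most $3e^{-W}\le N^{-A}$. Otherwise $\Delta t$ is within $2\Delta_0W$ of a nonzero multiple of $2\pi$. This is possible only if $\Delta_0|t|\ge\pi/2$. In that case $\Delta t$ is uniform on an interval of length at least $\pi/2$, so the event has probability $O(\Delta_0W)$.

On the right side of (7), keep the $O(W/\Delta_0)$ terms with $|m\Delta|\le W$. The omitted terms sum to at most $N^{-A}$ in absolute value. The coefficients are positive and sum to at most $\Delta/4+1/2\le1$.

Let $G$ be a real multiple of $L^0$, and let $\mu_i$ be real row offsets. Put $t=G_{ij}-\mu_i$ in the truncated series, and replace each $e^{\mathrm im\Delta G}$ by its approximation from Lemma 4. The offsets only scale rows. We obtain a random matrix of rank $N^{0.03}$. Each fixed entry is within $3N^{-A}$ of $F(G_{ij}-\mu_i)$, except with probability

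$$
O(\Delta_0W)+O(W/\Delta_0)N^{-4\gamma}=O(N^{-2\gamma}\log N).\tag{8}
$$

**Step 4: Summing in groups.** Let $E'$ be either $E$ or the all-ones matrix. The entrywise product of $E'$ with the matrix from Step 3 has rank $N^{0.04}$.

Split $J$ into groups of $\lceil N^\gamma\rceil$ columns, the last possibly smaller, and add the column factors within each group. One matrix multiplication now yields the sum of every row over every group. Perform it in blocks of shape $\sqrt N\times N^{0.04}\times\sqrt N$, each costing $\tilde O(N^{1+\gamma/4})$. The total time is

$$
\tilde O\big(|I||J|N^{-3\gamma/4}+N^{1.6}\big).\tag{9}
$$

By (8), all entries for a fixed row and group are accurate with probability at least $0.9$. Repeat independently $O(\log(Nb))$ times. For each row and group take the median of the real parts, and then add over the groups. With failure probability any prescribed inverse polynomial in $Nb$, we obtain for all $i\in I$

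$$
\sum_{j\in J}F(G_{ij}-\mu_i)E'_{ij}\quad\text{to additive error }N^{2-A}.\tag{10}
$$

**Step 5: Finding the offsets.** Write $m_i=\max_jG_{ij}$. Call a vector $\nu$ *valid for $G$* if $m_i\le\nu_i\le m_i+3\log N$ for all $i$.

Given a valid $\nu$, set $\mu_i=\nu_i+(C+2)\log N$. Then $F(G_{ij}-\mu_i)$ equals $e^{G_{ij}-\mu_i}$ up to relative error $N^{-2C-4}$. The sum in (10) has positive terms, and the largest is at least $N^{-C-6}$. Since $A=2C+10$, we obtain $\sum_je^{G_{ij}}E'_{ij}$ to relative error $O(N^{-C-2})$.

To find a valid vector for $L^0$, start with $G=2^{-s}L^0$, where $s=\tilde O(1)$ is large enough that $|G|\le1$. The vector $\nu_i=1$ is valid for this $G$. Given a valid vector for $G$, use $E'=1$ to compute $z_i$ within $1/2$ of

$$
\log\sum_je^{G_{ij}}\in[m_i,\;m_i+\log N].
$$

Then $2z_i+1$ lies in $[2m_i,\,2m_i+2\log N+2]$, so it is valid for $2G$. After $s$ rounds we have a valid vector for $L^0$. One more round, with $E'=E$, gives the row sums of $e^{L^0}e^{L^1}=e^L$ to relative error $O(N^{-C-2})$.

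**Precision and total cost.** The numbers $u,w$ are rational and are computed exactly. The additive terms of $L^0$ have magnitude $2^{\tilde O(1)}$, and we round them at the outset to accuracy $N^{-A}/D$.

The bad values of $\Delta$ in Step 3 form at most $2^{\tilde O(1)}$ intervals. Drawing $\Delta$ from a grid with $\tilde O(1)$ bits therefore preserves (8). The phases in Lemma 4 are computed modulo one to $\tilde O(1)$ bits. All low-rank factors have magnitude $2^{\tilde O(1)}$. We round them to $\tilde O(1)$ bits, with negligible error, and multiply exactly. Row sums are stored through their logarithms.

The leaf matrices are nonnegative, so adding their row sums preserves relative error. The final error is $O(N^{-C-1})$, which is below $N^{-C}$. There are $\tilde O(N^{0.03})$ calls to Step 4, so all succeed with probability at least $1-1/N$. By (6) and (9), the total time is

$$
\tilde O\big(N^{2+4/c^2-3\gamma/4}+N^{1.63}+N^{1.999}\big)\le N^{2-\gamma/2}\operatorname{poly}(b),
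$$

because $4/c^2<\gamma/4$ and $\gamma<0.001$ for large $c$. ∎

### B.4 Proof of Lemma 2

Let the cell be $I\times J$, and put $n=\lceil20/\tau\rceil$. If $|J|\le n$, use single columns as cells, since every matrix is additive on one column.

Otherwise, sort the columns by $y_j$ and split them into $n$ consecutive nonempty groups, each of size at most $2|J|/n$. Let $[l_s,r_s]$ be the smallest interval containing the values in group $s$. These intervals have disjoint interiors.

For a row with parameter $x$, let $m$ be a point of $\{l_1,\dots,l_n\}$ nearest to $x$, and put $t=|x-m|>0$. Classify the groups for this row.

- Group $s$ is *narrow* if $r_s-l_s\le t/2$. Then $x-y=(x-l_s)\big(1+\frac{l_s-y}{x-l_s}\big)$. The fraction has absolute value at most $1/2$, because $|x-l_s|\ge t$.
- A group that is not narrow is *far* if its interval misses $(m-2t,m+2t)$. Then $x-y=(m-y)\big(1+\frac{x-m}{m-y}\big)$. Again the fraction has absolute value at most $1/2$.
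- The remaining groups are *exceptional*.

An exceptional interval is longer than $t/2$ and meets an interval of length $4t$. So each row has at most $10$ exceptional groups.

For each group $s$, divide the rows into at most $n+3$ classes: narrow with $x>l_s$, narrow with $x<l_s$, far with each possible $m$, and exceptional. This gives at most $n(n+3)\le T$ cells. The exceptional ones have total area at most $20|I||J|/n\le\tau|I||J|$.

On every other cell, $\operatorname{sign}(x-y)$ is constant and (4) holds for all pairs. A cell is a product set, so $\max|u|\cdot\max|w|\le1/2$. Rescale so that $\max|u|=1$ and take logarithms to obtain (5). ∎

### B.5 Proof of Lemma 3

Expand $\exp(\sum_tf_t)=\sum_nf^n/n!$ over finitely supported multi-indices $n$. Each term has rank one and entries bounded by $\rho^n=\prod_t\rho_t^{n_t}$. Moreover,

$$
\sum_n(\rho^n)^\lambda=\prod_t(1-\rho_t^\lambda)^{-1}\le\exp\Big(2\sum_t\rho_t^\lambda\Big)\le N^{1/200}.
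$$

Keep the terms with $\rho^n\ge\theta:=N^{-A-1}$. There are at most $\theta^{-\lambda}N^{1/200}=N^{0.01}$ of them. The other terms sum to at most $\theta^{1-\lambda}N^{1/200}=N^{-A-0.99}$ in absolute value.

The retained multi-indices form a downward closed set, and they involve only indices $t$ with $\rho_t\ge\theta$. A search from $n=0$ lists them with $\tilde O(1)$ work each. ∎

### B.6 Proof of Lemma 4

**Polynomials for counting** (after [4]). Let $n$ be a power of two and $0<\delta<1/2$. There are random polynomials $Q_0,\dots,Q_n$ of degree at most $7\sqrt{n\log(2/\delta)}$ with the following property. For each $z\in\{0,1\}^n$ with Hamming weight $|z|$,

$$
\Pr\big[\,Q_s(z)=\mathbf 1\{|z|=s\}\text{ for all }s\,\big]\ge1-\delta\log_2n.\tag{11}
$$

For $n=1$, use $1-z$ and $z$. For larger $n$, let $z'$ consist of $n/2$ coordinates sampled with replacement. Let $Q'_{s'}$ be independently drawn polynomials for $n/2$ variables, and put $a=\sqrt{n\log(2/\delta)}$. By Hoeffding's inequality, $\big||z|-2|z'|\big|\le a$ except with probability $\delta$.

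Let $P_{s,s'}$ be a univariate polynomial of degree at most $2a$ that agrees with $\mathbf 1\{\cdot=s\}$ on the integers within $a$ of $2s'$. Set

$$
Q_s(z)=\sum_{s'}Q'_{s'}(z')\,P_{s,s'}(|z|).
$$

Then (11) follows by induction. The degree is at most $2a(1+2^{-1/2}+2^{-1}+\cdots)\le7a$. We keep all polynomials multilinear by using $z_l^2=z_l$. Their coefficients are rationals with $\operatorname{poly}(n)$ bits.

**Reduction modulo $2\pi$.** On each cell of each summand of $G$, take the fractional parts of $\alpha(i)/2\pi$ and $\beta(j)/2\pi$. This gives matrices $\Theta_1,\dots,\Theta_{2D}$ with entries in $[0,1)$ such that

$$
e^{\mathrm iG}=\exp\Big(2\pi\mathrm i\sum_l\Theta_l\Big).
$$

Pad with zero matrices until their number $n\le4D$ is a power of two. On each of its cells, $\Theta_l$ depends only on the row or only on the column. Hence every entrywise function of $\Theta_l$ is a sum of at most $S$ rank-one matrices with disjoint supports.

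Split off $B$ binary digits, writing $\Theta_l=\sum_{t=1}^B2^{-t}X_{lt}+\Theta_l'$, with Boolean matrices $X_{lt}$ and $0\le\Theta'_l<2^{-B}$. Then

$$
e^{\mathrm iG}=\prod_{t=1}^B\exp\Big(2\pi\mathrm i\,2^{-t}\sum_lX_{lt}\Big)\cdot\exp\Big(2\pi\mathrm i\sum_l\Theta'_l\Big).\tag{12}
$$

**The last factor.** Its exponent is a sum of at most $2DS$ rank-one matrices with entries bounded by $2\pi2^{-B}$. Choose $B=O(\log c)$ with $2cS(2\pi2^{-B})^\lambda\le1/400$. Lemma 3 approximates this factor within $N^{-A}$ in rank $N^{0.01}$.

**The first $B$ factors.** Take $\delta=N^{-5\gamma}$, and replace factor $t$ by

$$
\sum_{s=0}^ne^{2\pi\mathrm i s/2^t}\,Q_s(X_{1t},\dots,X_{nt}).
$$

At a fixed entry, all $B$ replacements are exact except with probability $B\delta\log_2n\le N^{-4\gamma}$. When they are exact they have modulus one, so the error in (12) is at most $N^{-A}$.

The degree of each replacement is at most $k=35\sqrt{c\gamma}\log N$. A monomial of degree $l$ has rank $S^l$. So each replacement has rank at most

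$$
\sum_{l\le k}\binom nlS^l\le(c^2S)^k(1+c^{-2})^n\le(c^2S)^kN^{4/c}.
$$

The product of the $B$ replacements therefore has rank $N^{\chi}$, where

$$
\chi=B\big(35\sqrt{c\gamma}\,\log(c^2S)+4/c\big)=O\big(\sqrt{c\gamma}\,\log^2c+(\log c)/c\big).
$$

For large $c$, taking $\gamma$ to be a small constant multiple of $1/(c\log^4c)$ gives $\chi\le0.01$. The total rank is then at most $N^{0.02}$.

Every polynomial in the construction has at most $N^{0.01}$ monomials. Direct expansion builds the polynomials in time $\tilde O(N^{0.02})$, and the row and column factors in time $\tilde O(N^{1.02})$. ∎

### B.7 Proof of Theorem 3

Let the two sets be $\{a_i\}$ and $\{a'_j\}$ in $\{0,1\}^m$. Put $g=m+\lceil\log_2N\rceil$, $\eta=2^{-g}$ and $b=2g+3$. Let $\theta$ be a $b$-bit number within $2^{-b}$ of $\pi/2$. Define

$$
q_i=(\theta a_i,0),\qquad k_j=(-\theta a'_j,0),\qquad v_j=1 .
$$

Add a dummy query and a reference key $k_0=(0,\dots,0,2\theta-\eta)$ with $v_0=0$. Reference keys are used similarly for softmax in [14].

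In each of the first $m$ coordinates, $q_{id}-k_{jd}$ is $0$, $\theta$ or $2\theta$. The last case occurs exactly when $a_{id}=a'_{jd}=1$. Since $|2\theta-\pi|\le\eta^2/4$,

$$
\kappa(\theta)\ge2^{-p},\qquad\kappa(2\theta)\le(\eta^2/8)^p,\qquad(\eta/8)^p\le\kappa(2\theta-\eta)\le\eta^p .
$$

Hence $(2^{-m}\eta/8)^p\le K_{i0}\le\eta^p$.

If $a_i$ is orthogonal to some $a'_j$, then $K_{ij}\ge2^{-pm}\ge(N\eta)^p$. It follows that $1-h_i\le K_{i0}/K_{ij}\le N^{-p}$.

Otherwise $K_{ij}\le(\eta^2/8)^p$ for every $j\ne0$, and

$$
h_i\le N\,\frac{(\eta^2/8)^p}{(2^{-m}\eta/8)^p}=N(2^m\eta)^p\le N^{1-p}.
$$

For $N\ge4$ and $p\ge2$, the two cases are separated by a gap of at least $1-\frac1{16}-\frac14>\frac23$. An approximation with error $1/3$ distinguishes them. ∎
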